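\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Sub}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Matching Function Equilibria with Spillovers:\\ Sharp Conditions for Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Choo, Galichon and Weber prove that a matching function equilibrium with partial assignment exists and is unique when singles of different types are substitutes. We extend their theorem to spillovers of either sign, for continuous matching functions that vanish when either partner type has no singles. For differentiable functions we give two weaker conditions. The first describes, up to a case of equality, the largest convex class that contains theirs and retains uniqueness. The second limits spillovers along paths of types, and is exact for Cobb-Douglas classes with prescribed bounds on spillover elasticities. Their theorem also survives congestion if a common search intensity falls no faster than the inverse square root of the mass of singles. This rate is optimal. Finally, with populations taken as given, Choo's dynamic marriage model has a unique equilibrium for all lifespans, surpluses and populations exactly when the divorce-adjusted discount factor is at most $2-\sqrt3$.
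\end{abstract}

\section{Introduction}

An aggregate matching function gives the number of marriages of each kind in terms of the numbers of singles. Combined with the requirement that everyone is either married or single, it predicts how a marriage market responds to a change in its population or in the gains from marriage. The prediction is well defined only if the resulting system has exactly one solution.

Chen, Choo, Galichon and Weber \cite{CCGW} (CCGW hereafter) prove existence and uniqueness when the marriages between two types may depend on the singles of every type. Their theorem requires substitutes: additional singles of one type can only reduce the marriages of couples that do not involve that type, and the reduction is limited by the direct effect. This excludes positive spillovers, and it can fail under ordinary congestion. It also excludes the dynamic model of Choo \cite{Choo}, the only one of their examples in which other types enter the matching function. This paper determines how far the hypothesis can be relaxed, and makes four contributions. Throughout, matching functions are continuous and vanish when either partner type has no singles.

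The first contribution is a uniqueness theorem for differentiable matching functions with no sign restriction on spillovers (theorem \ref{thm:main}). It suffices that each equilibrium meets one of two conditions. The \emph{insider condition} asks that every group of types respond more to its own singles than to those of outsiders. The \emph{path condition} asks that spillovers, accumulated along any path of distinct types, have size at most one. The assumption of CCGW implies each of them.

The second contribution shows that neither condition can be improved, in the following senses (theorem \ref{thm:sharp}). Any convex class of differentiable matching functions that contains the class of CCGW, and in which equilibrium is always unique, satisfies the insider condition with weak inequalities. For the class of Cobb-Douglas models whose spillover elasticities obey prescribed bounds, the path condition gives a necessary and sufficient condition on those bounds. In the model of Choo and Siow \cite{CS}, it says that the longest path in the graph of types has length at most one.

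The third contribution concerns congestion. Let all singles search with an intensity $\lambda(\zeta)$ that depends on their total mass $\zeta$. The theorem of CCGW remains true, even without differentiability, if $\sqrt\zeta\,\lambda(\zeta)$ is nondecreasing. It fails for every other differentiable intensity with $\zeta\lambda(\zeta)\to0$ at the origin (theorem \ref{thm:congestion}).

The last contribution concerns Choo's dynamic model, with the populations of available men and women taken as given, as in CCGW. Let $\rho$ be the discount factor times the probability of not divorcing. Equilibrium is unique for all lifespans, surpluses and populations if and only if $\rho\le2-\sqrt3$ (theorem \ref{thm:dynamic}). When $\rho>(\sqrt5-1)/2$, four age groups already allow several equilibria. Annual discount factors lie in this range, so we also give, for every $\rho<1$, a sufficient test that uses one observed equilibrium to rule out all others (theorem \ref{thm:test}).

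This paper relates to the work on uniqueness in static matching models. Decker, Lieb, McCann and Stephens \cite{DLMS} treat the Choo-Siow model, Galichon, Kominers and Weber \cite{GKW} treat imperfectly transferable utility, and Mourifi\'e and Siow \cite{MS} treat Cobb-Douglas functions. Mourifi\'e \cite{Mou} combines Brouwer's theorem with the univalence theorem of Gale and Nikaido \cite{GN}. CCGW use the substitutes theorem of Berry, Gandhi and Haile \cite{BGH}, a line of work extended to correspondences in \cite{GSV}. For congestion, the closest result is that of Lauermann, N\"oldeke and Tr\"oger \cite{LNT}, who build on Shimer and Smith \cite{SS}. They allow more general search technologies, but require matches to be proportional to the product of the two masses of singles. Corblet, Fox and Galichon \cite{CFG} study a different dynamic model, with rematching in each period. We know of no earlier determination of when Choo's system has a unique solution.

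Several of our tools are borrowed. Existence is a standard fixed point argument and is not claimed as new. Counting equilibria by their indices goes back to Dierker \cite{Dierker}. The insider inequality is a differential form of Dobrushin's ergodicity coefficient \cite{Dob}; what we add is its use here and its necessity, a maximal domain result in the spirit of \cite{GS}. Our determinant expansion is a variant of the matrix-tree theorem \cite{Chaiken}. Reading uniqueness for all rate constants from the signs of such an expansion is a known method for chemical reaction networks \cite{CF,CHW,Muller}. Following a perturbation along paths of a network is familiar from Granot and Veinott \cite{GV}. Unlike CCGW, we propose no algorithm.

\noindent\textbf{Organization of the paper.} Section \ref{sec:model} sets out the model, the examples and the main theorem. Section \ref{sec:sharp} establishes sharpness, and section \ref{sec:congestion} treats congestion. Section \ref{sec:dynamic} studies the dynamic model, and section \ref{sec:conclusion} lists what remains open. The Appendix contains the proofs.

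\section{Matching Function Equilibrium Models with Spillovers}\label{sec:model}

Men have types $x\in\X$ and women have types $y\in\Y$, where $\X$ and $\Y$ are finite, nonempty and disjoint. Let $V=\X\cup\Y$ and $N=|V|$. The masses of singles are $z=(a,b)\in\R^V_+$. The populations are $\nu=(n,m)\gg0$, where $\gg0$ means that all coordinates are positive. We set $\epsilon_x=1$ for men and $\epsilon_y=-1$ for women, and write $e_i$ for the $i$th unit row vector.

\subsection{Definition}

\begin{defn}
A matching function is a family $M=(M_{xy})$ of real functions on $\R^V_+$. Put $G_x=\sum_yM_{xy}$ and $G_y=\sum_xM_{xy}$. An equilibrium is a vector $z\in\R^V_+$ such that
\begin{equation}\label{eq:system}
z+G(z)=\nu .
\end{equation}
The mass of $(x,y)$ marriages is then $\mu_{xy}=M_{xy}(z)$.
\end{defn}

\begin{assumption}\label{ass:basic}
Each $M_{xy}$ is continuous and nonnegative on $\R^V_+$, and vanishes when $a_xb_y=0$.
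\end{assumption}

We call $M$ \emph{differentiable} if it is differentiable at every $z\gg0$, and we write $J_{xy,k}=\partial M_{xy}/\partial\log z_k$. An array $J$ is \emph{of substitute type} if, for all $x$ and $y$,
\begin{equation}\label{eq:subs}
\begin{gathered}
J_{xy,x}\ge0,\qquad J_{xy,y}\ge0,\qquad J_{xy,k}\le0\quad(k\ne x,y),\\
\textstyle\sum_{x'}J_{x'y,x}\ge0,\qquad\sum_{y'}J_{xy',y}\ge0 .
\end{gathered}
\end{equation}
Let $\Sub$ be the convex cone of differentiable matching functions that satisfy assumption \ref{ass:basic} and have $J$ of substitute type at every $z\gg0$. The two lines of \eqref{eq:subs} are conditions (iii) and (iv) in Assumption 1 of CCGW. Their Theorem 1 states that every $M\in\Sub$ has a unique equilibrium.\footnote{We read their continuity condition as holding on the closed orthant, where their algorithm starts. Some such reading is needed. With two or more types of men, $M_{xy}=a_xb_y/\sum_{x'}a_{x'}$ meets their conditions on the open orthant, but has no equilibrium there if $\sum_ym_y\ge2\sum_xn_x$.}

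\subsection{Examples}

Each of the following families has members outside $\Sub$.

\medskip\noindent\textbf{a) Models with spillovers in the surplus.}\\
For positive exponents $\alpha_{xy}$ and $\alpha_{yx}$, let
\begin{equation}\label{eq:cd}
M_{xy}(z)=a_x^{\alpha_{xy}}\,b_y^{\alpha_{yx}}\exp\phi_{xy}(z),
\end{equation}
where $\phi_{xy}$ is continuous on $\R^V_+$ and differentiable at every $z\gg0$. Constant $\phi$ gives the model of \cite{MS}. Exponents $1/2$ and $\phi_{xy}=\Phi_{xy}/2$ give the Choo-Siow model with a surplus $\Phi_{xy}(z)$ that depends on who else is single.

\medskip\noindent\textbf{b) Models with congestion.}\\
Write $|z|=\sum_iz_i$. Let $\lambda:(0,\infty)\to(0,\infty)$ be continuous, with $\zeta\lambda(\zeta)\to0$ as $\zeta\to0$. Given $M^0$ satisfying assumption \ref{ass:basic}, let
\begin{equation}\label{eq:congestion}
M(z)=M^0\big(\lambda(|z|)\,z\big),\qquad M(0)=0 .
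\end{equation}
Then $M$ satisfies assumption \ref{ass:basic} as well. For instance, $M^0_{xy}=K_{xy}a_xb_y$ and $\lambda(\zeta)=\zeta^{-1/2}$ give random meetings with constant returns, $M_{xy}=K_{xy}a_xb_y/|z|$. If $K_{xy}<K_{x'y}$, the second line of \eqref{eq:subs} fails for large $a_{x'}$.

\medskip\noindent\textbf{c) The dynamic marriage model.}\\
In \cite{Choo}, which is example f) of CCGW, each sex has $Z$ age groups. Let $\tau_i\in\{1,\dots,Z\}$ be the number of periods that type $i$ has left. For $0\le k<\tau_i$, let $i[k]$ be the type of the same sex that is $k$ periods older. Barring divorce, a marriage lasts $T(x,y)=\min(\tau_x,\tau_y)$ periods. With discount factor $\beta$ and divorce rate $\delta$, put $\rho=\beta(1-\delta)\in[0,1]$. The matching function is
\begin{equation}\label{eq:choo}
M_{xy}(z)=K_{xy}\prod_{k=0}^{T(x,y)-1}\big(z_{x[k]}\,z_{y[k]}\big)^{\rho^k/2},
\end{equation}
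where $K_{xy}=e^{\Pi_{xy}/2}\sqrt{\nu_x\nu_y}\,\prod_{k=0}^{T(x,y)-1}(\nu_{x[k]}\nu_{y[k]})^{-\rho^k/2}$ and $\Pi_{xy}$ is the surplus. For any fixed $\nu$, the array $K$ takes all positive values as $\Pi$ varies, so we treat $K$ and $\nu$ as free parameters. If $\rho>0$ and $Z\ge2$, some $M_{xy}$ is strictly increasing in $z_{x[1]}$, and the first line of \eqref{eq:subs} fails.

\subsection{Existence and Uniqueness}

Let $M$ be differentiable at $z\gg0$. The signed Jacobian of \eqref{eq:system} and its partial column sums are
\[
D_{ij}=\epsilon_i\epsilon_j\,\frac{\partial(z_i+G_i)}{\partial z_j},\qquad D_j(S)=\sum_{i\in S}D_{ij}\quad(S\subseteq V).
\]
Since $\sum_i\epsilon_iG_i=0$, every column of $D$ sums to one. The number $D_j(S)$ is the change in the excess of men over women in the group $S$ that supports one more single man, or one fewer single woman, of type $j$.

\begin{defn}
The insider condition holds at $z$ if
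\begin{equation}\label{eq:insider}
D_j(S)>D_k(S)\qquad\text{whenever } S\subseteq V,\ j\in S,\ k\notin S .
\end{equation}
\end{defn}

For given $j$ and $k$, the worst set consists of $j$ and those $i\ne k$ with $D_{ij}<D_{ik}$. The condition can therefore be checked in $O(N^3)$ operations. It is unaffected by adding the same zero-sum vector to all columns, so $D$ need not have a dominant diagonal, or even a positive one.

For the second condition, split $J=J^0+J^1$, where $J^0$ is of substitute type and $J^1$ is arbitrary. For $i\ne j$, let $w_{ij}$ be the size of the effect of type $i$ on $G_j$ under $J^0$:
\[
\textstyle w_{ix}=\big|\sum_yJ^0_{xy,i}\big|,\qquad w_{iy}=\big|\sum_xJ^0_{xy,i}\big| .
\]
Define row vectors $s_{xy}=-s_{yx}=(\epsilon_kJ^1_{xy,k})_{k\in V}$, and put $s_{ij}=0$ when $i$ and $j$ have the same sex. A \emph{path} is a sequence $i_0,\dots,i_r$ of distinct types. The spillover accumulated along it is the row vector $\sigma_r$ defined by
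\begin{equation}\label{eq:recursion}
\sigma_0=0,\qquad w_{i_li_{l-1}}\,\sigma_l=w_{i_{l-1}i_l}\,\sigma_{l-1}+s_{i_{l-1}i_l}\quad(l=1,\dots,r).
\end{equation}
If $w_{i_li_{l-1}}=0$, we set $\sigma_l=0$ when the right side is zero, and leave $\sigma_l$ undefined otherwise.

\begin{defn}
The path condition holds at $z$ if, for some splitting $J=J^0+J^1$, the vector $\sigma_r$ is defined and satisfies $\|\sigma_r\|_1\le1$ for every path.
\end{defn}

\begin{theorem}\label{thm:main}
Under assumption \ref{ass:basic}, an equilibrium exists for every $\nu\gg0$, and all equilibria are strictly positive. If, at each equilibrium, $M$ is differentiable and satisfies either the insider condition or the path condition, then the equilibrium is unique.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Either condition recovers the theorem of CCGW. For $M\in\Sub$ the off-diagonal entries of $D$ are nonpositive, so $D_j(S)\ge1$ and $D_k(S)\le0$ in \eqref{eq:insider}. One may also take $J^1=0$, which makes every $\sigma_r$ zero.

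The two conditions serve different purposes. The insider condition limits spillovers in levels, and the path condition limits them relative to direct effects. The difference matters for the counterfactuals of CCGW, which multiply each $M_{xy}$ by a factor $t_{xy}>0$. Condition \eqref{eq:subs} survives all such changes only when there are no spillovers at all. The path condition survives them whenever $J^0$ contains only own-type effects, because both sides of \eqref{eq:recursion} are then multiplied by the same factor.

\section{Sharpness of the Conditions}\label{sec:sharp}

To state the sharpness of the path condition, fix the exponents in \eqref{eq:cd} and numbers $c_{xy}=c_{yx}\ge0$. Consider all spillovers with
\begin{equation}\label{eq:budget}
\sum_{k\in V}\left|\frac{\partial\phi_{xy}}{\partial\log z_k}\right|\le c_{xy}\qquad\text{for all }x,y\text{ and all }z\gg0 .
\end{equation}
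Along a path that alternates between the sexes, put
\[
h_0=0,\qquad h_l=\frac{\alpha_{i_{l-1}i_l}\,h_{l-1}+c_{i_{l-1}i_l}}{\alpha_{i_li_{l-1}}} .
\]
Let $\Lambda$ be the largest final value $h_r$ over all such paths.

\begin{theorem}\label{thm:sharp}
$(i)$ Consider differentiable matching functions that satisfy assumption \ref{ass:basic}. Those that meet the insider condition at every $z\gg0$ form a convex class containing $\Sub$. Conversely, suppose that a convex class contains $\Sub$ and that each of its members has a unique equilibrium for every $\nu$. Then each member satisfies \eqref{eq:insider}, with $\ge$ in place of $>$, at every $z\gg0$.

$(ii)$ The model \eqref{eq:cd} has a unique equilibrium for every $\nu$ and every $\phi$ satisfying \eqref{eq:budget} if and only if $\Lambda\le1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:sharp}.\end{proof}

In the Choo-Siow case, suppose that $\sum_k|\partial\Phi_{xy}/\partial\log z_k|\le C_{xy}$. Then $\Lambda$ is the length of the longest simple path in the bipartite graph with edge lengths $C_{xy}$. With equally many types on the two sides and a common bound $C$, uniqueness is guaranteed exactly when $C\le1/(N-1)$.

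Structured spillovers can be much larger, because \eqref{eq:recursion} allows cancellation. Suppose that $\Phi_{xy}(z)=\bar\Phi_{xy}+\psi_x(z)+\psi_y(z)$, as when the value of being single depends on the other singles. The recursion then telescopes along an alternating path and leaves only the terms of its two ends. Theorem \ref{thm:main} gives uniqueness if $\sum_k|\partial\psi_i/\partial\log z_k|\le1/2$ for each $i$, whatever the number of types.

\section{Congestion}\label{sec:congestion}

A matching function has \emph{aggregate substitutes} if, on the open orthant, raising $z_k$ weakly raises $G_i$ for every type $i$ of the other sex, and weakly lowers $G_i$ for every type $i\ne k$ of the same sex. All members of $\Sub$ have this property. So does any family $M_{xy}(a_x,b_y)$ that is nondecreasing in both arguments, differentiable or not.

\begin{theorem}\label{thm:congestion}
Let $\lambda$, $M^0$ and $M$ be as in example b).

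$(i)$ If $M^0$ has aggregate substitutes and $\sqrt\zeta\,\lambda(\zeta)$ is nondecreasing, then $M$ has a unique equilibrium for every $\nu$.

$(ii)$ If $\lambda$ is differentiable and $\sqrt\zeta\,\lambda(\zeta)$ is not nondecreasing, then, with one type on each side, there are $M^0\in\Sub$ and $\nu$ for which $M$ has more than one equilibrium.
\end{theorem}
\begin{proof}See Appendix \ref{app:congestion}.\end{proof}

The case $\lambda\equiv1$ again contains the theorem of CCGW. Part $(i)$ puts no limit on how fast intensity may rise with the size of the market. Random meetings with constant returns lie exactly on its boundary.

\section{Application: The Dynamic Marriage Model}\label{sec:dynamic}

\subsection{The threshold}

\begin{theorem}\label{thm:dynamic}
Consider the matching function \eqref{eq:choo}.

$(i)$ If $\rho+2\sum_{t=1}^Z\rho^t<1$, the equilibrium is unique for all $K\gg0$ and $\nu\gg0$. This holds for every $Z$ when $\rho\le2-\sqrt3$.

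$(ii)$ If $\rho>2-\sqrt3$, then for every sufficiently large $Z$ there are $K\gg0$ and $\nu\gg0$ with more than one equilibrium. If $\rho>(\sqrt5-1)/2$, this is so for every $Z\ge4$.
\end{theorem}
\begin{proof}See Appendix \ref{app:dynamic}.\end{proof}

The constant comes from widowhood. When a person with $t$ periods left marries someone younger, the survivor's value as a single enters the match with weight $\rho^t$. There are two types with $t$ periods left, and the option of waiting one period contributes a further $\rho$. A single path can collect all these terms. Their total, $\rho+2\rho/(1-\rho)$, equals one at $\rho=2-\sqrt3$.

\subsection{A test based on one observed equilibrium}

\begin{theorem}\label{thm:test}
Let $\rho<1$, and let $z$ be an equilibrium of \eqref{eq:choo} with marriages $\mu_{ij}=\mu_{ji}$. Let $q\in(0,1)$ satisfy $z_i\ge(1-q)\nu_i$ for all $i$. Suppose that, for every type $i$,
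\begin{equation}\label{eq:test}
\sum_{j:\ \tau_j\ne\tau_i}\mu_{ij}\left[(1-q)^{-\rho^{T(i,j)}/(2(1-\rho))}-1\right]<q\,z_i ,
\end{equation}
where $j$ ranges over the other sex. Then $z$ is the only equilibrium.
\end{theorem}
\begin{proof}See Appendix \ref{app:test}.\end{proof}

The test requires no estimate of the surplus, and it mainly restricts marriages late in life. For $\rho=0.95$ and $q=0.2$, the bracket is about $0.33$ when $T=40$ and about $4.6$ when $T=5$.

\section{Conclusion}\label{sec:conclusion}

Uniqueness of a matching function equilibrium does not require substitutes. For the families studied here, we have found how large spillovers, congestion and the weight on the future can be before it is lost. Two questions remain open: the case of equality in the insider condition, and the exact threshold of the dynamic model for a fixed lifespan. We have also not considered the version of that model in which the available populations are determined by past marriages.

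\appendix
\section{Proofs}

\subsection{Three lemmas}

\begin{lemma}\label{lem:index}
Let assumption \ref{ass:basic} hold.

$(a)$ For every $\nu\gg0$ an equilibrium exists, and every equilibrium satisfies $0<z_i\le\nu_i$ for all $i$.

$(b)$ If $M$ is differentiable with $\det D>0$ at every equilibrium, the equilibrium is unique.

$(c)$ If $M$ is differentiable with $\det D<0$ at some $z\gg0$, there is more than one equilibrium for $\nu=z+G(z)$.
\end{lemma}

\begin{proof}
The bounds in $(a)$ hold because $G_i\ge0$, with equality when $z_i=0$. On the box $\prod_i[0,\nu_i+1]$, consider $z+sG(z)-\nu$ for $s\in[0,1]$. Its $i$th coordinate is negative when $z_i=0$ and positive when $z_i=\nu_i+1$. By homotopy invariance, $z+G(z)-\nu$ has Brouwer degree one on the box, so it has a zero.

A zero at which the derivative exists and is nonsingular is isolated. Its local degree is the sign of the Jacobian determinant, because on small spheres the map is homotopic to its linearization without vanishing. That determinant equals $\det D$. In $(b)$, the compact set of zeros is therefore finite and each zero contributes $+1$, so there is exactly one. In $(c)$, the zero $z$ contributes $-1$, so it is not the only one.
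\end{proof}

A \emph{rooted forest} $(F,R)$ consists of an acyclic graph $F$ on $V$ and a set $R$ with one vertex from each component. Isolated vertices are roots. Each $i\notin R$ has a parent $\pi(i)$, its neighbor in the direction of the root. Given row vectors $f_{ij}=-f_{ji}$ for $i\ne j$, let $E_{F,R}(f)$ be the matrix whose $i$th row is $e_i$ for $i\in R$ and $f_{i\pi(i)}$ for $i\notin R$.

\begin{lemma}\label{lem:forest}
The matrix with rows $z_ie_i+\sum_{j\ne i}f_{ij}$ has determinant
\[
\sum_{(F,R)}\Big(\prod_{i\in R}z_i\Big)\det E_{F,R}(f).
\]
\end{lemma}

\begin{proof}
Expand by linearity in each row. In each term, row $i$ is either $z_ie_i$ or $f_{i\pi(i)}$ for some $\pi(i)\ne i$. If $\pi$ has a cycle of length two, two rows are opposite and the term vanishes. In any other term with a cycle, reverse the cycle that contains the first vertex lying on a cycle, for a fixed order of $V$. This pairs off those terms. Reversing a cycle of length $k$ permutes $k$ rows cyclically and negates each of them, which multiplies the determinant by $(-1)^{k-1}(-1)^k=-1$. The pairs cancel, and the remaining terms are the rooted forests.
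\end{proof}

Where $M$ is positive and differentiable, its \emph{signed elasticities} are the row vectors
\[
g_{xy}=-g_{yx}=\big(\epsilon_k\,\partial\log M_{xy}/\partial\log z_k\big)_{k\in V}.
\]

\begin{lemma}\label{lem:multiple}
Let row vectors $g_{xy}=-g_{yx}$ be given. Suppose that $\det E_{F,R}(g)<0$ for a rooted forest whose edges all join a man and a woman. Then there is $z^0\gg0$ with the following property. If $M$ satisfies assumption \ref{ass:basic}, and is positive and differentiable at $z^0$ with signed elasticities $g$, then $(t_{xy}M_{xy})$ has more than one equilibrium for some $t\gg0$ and $\nu\gg0$.
\end{lemma}

\begin{proof}
Put $z^0_i=1$ on $R$ and $z^0_i=\eta$ elsewhere. Every other root set $R'$ of $F$ contains a vertex outside $R$. Hence, for small $\eta>0$,
\[
A=\sum_{R'}\Big(\prod_{i\in R'}z^0_i\Big)\det E_{F,R'}(g)<0 .
\]
For the matching function $(t_{xy}M_{xy})$, the matrix $D\diag(z^0)$ at $z^0$ has the form in lemma \ref{lem:forest}, with $f_{xy}=t_{xy}M_{xy}(z^0)g_{xy}$ and $f_{ij}=0$ within each sex. Choose $t_{xy}M_{xy}(z^0)=s$ on the edges of $F$, and $t_{xy}=0$ elsewhere. Only subforests of $F$ contribute, so the determinant is a polynomial in $s$ with leading coefficient $A$. It is negative for large $s$, and stays negative when the zero multipliers are made slightly positive. Now apply lemma \ref{lem:index}$(c)$.
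\end{proof}

\subsection{Proof of theorem \ref{thm:main}}\label{app:main}

\begin{proof}
By lemma \ref{lem:index}, it is enough to show that each condition implies $\det D>0$.

\underline{The insider condition.} Suppose that $uD=0$ for a row vector $u\ne0$. The columns of $D$ sum to one, so $u$ is not constant. Let $u_j$ be its largest coordinate and $u_k$ its smallest. For $u_k\le s<u_j$, the set $S_s=\{i:u_i>s\}$ contains $j$ and not $k$. Since columns $j$ and $k$ have the same sum,
\[
0=\sum_i(u_i-u_k)(D_{ij}-D_{ik})=\int_{u_k}^{u_j}\big[D_j(S_s)-D_k(S_s)\big]\,ds>0,
\]
a contradiction. Thus every matrix with unit column sums that satisfies \eqref{eq:insider} is nonsingular. These matrices form a convex set containing the identity, so their determinants are positive.

\underline{The path condition.} By \eqref{eq:subs}, the contribution of $J^0$ to $D\diag(z)$ has $(i,j)$ entry $-w_{ji}$ for $i\ne j$. Its columns sum to zero, so its $i$th diagonal entry is $\sum_{j\ne i}w_{ij}$. The contribution of $J^1$ to row $i$ is $\sum_{j\ne i}s_{ij}$. Hence $D\diag(z)$ has the form in lemma \ref{lem:forest}, with
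\[
f_{ij}=f^0_{ij}+s_{ij},\qquad f^0_{ij}=w_{ij}e_i-w_{ji}e_j .
\]
Fix a rooted forest. Let $L$ be the matrix whose row $L_i$ is the spillover accumulated along the path from the root to $i$. Then $L_i=0$ for a root. If $j=\pi(i)$, equation \eqref{eq:recursion} gives $f^0_{ij}L=w_{ij}L_i-w_{ji}L_j=s_{ji}=-s_{ij}$. Therefore
\begin{equation}\label{eq:factor}
E_{F,R}(f)=E_{F,R}(f^0)\,(I-L).
\end{equation}
When parents are listed before children, the first factor is triangular, with determinant $\prod_{i\notin R}w_{i\pi(i)}\ge0$. Each row of $L$ has $\ell_1$ norm at most one, so its eigenvalues have modulus at most one and $\det(I-L)\ge0$. All terms in lemma \ref{lem:forest} are thus nonnegative. The forest without edges contributes $\prod_iz_i>0$.
\end{proof}

\subsection{Proof of theorem \ref{thm:sharp}}\label{app:sharp}

\begin{proof}
\underline{Part $(i)$.} The matrix $D$ is affine in $M$, which gives convexity. We saw after theorem \ref{thm:main} that members of $\Sub$ satisfy \eqref{eq:insider}. The converse takes three steps.

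\underline{Step 1.} Fix $z\gg0$. For distinct types $i$ and $l$, let $B^{il}$ be the matrix with $1$ in position $(i,i)$, $-1$ in position $(l,i)$ and zeros elsewhere. We construct a member of $\Sub$ whose contribution to $D$ at $z$ is a positive multiple of $B^{il}$. By symmetry, take $i=x\in\X$.

Choose $0<\eta<\min_kz_k$ and let $\chi(s)=1-\max(1-s/\eta,0)^2$. On $[0,\infty)$ this function is continuously differentiable, concave and nondecreasing. It vanishes at $0$ and equals $1$ on $[\eta,\infty)$. The ratio $\omega(s)=\chi(s)/s$ is nonincreasing and extends continuously to $0$.

If $l=y\in\Y$, take $M_{xy}=a_x\chi(b_y)$ and all other entries zero. This belongs to $\Sub$ and contributes $B^{xy}$. If $l=x'\in\X$, pick any $y$, put $s=a_x+\chi(a_{x'})$, and take
\[
M_{xy}=a_x\,\omega(s)\,\chi(b_y),\qquad M_{x'y}=\chi(a_{x'})\,\omega(s)\,\chi(b_y),
\]
with all other entries zero. Each of the two functions is nondecreasing in $b_y$ and nonincreasing in the singles of the other male type. Their sum $\chi(s)\chi(b_y)$ is nondecreasing in all variables, so each is nondecreasing in the singles of its own male type. Hence \eqref{eq:subs} holds, and so does assumption \ref{ass:basic}. Near $z$ we have $G_y=1$, $G_x=a_x/(a_x+1)$ and $G_{x'}=1/(a_x+1)$. The contribution is $(a_x+1)^{-2}B^{xx'}$.

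\underline{Step 2.} Suppose that $M$ has $D_j(S)<D_k(S)$ at $z$, with $j\in S$ and $k\notin S$. Let
\[
B=\sum_{i\in S\setminus\{j\}}B^{ij}+\sum_{i\notin S\cup\{k\}}B^{ik}.
\]
By step 1, for each $s>0$ there is $M^0\in\Sub$ such that $M+M^0$ has signed Jacobian $D+sB$ at $z$. In that matrix, add the other rows of $S$ to row $j$, and the other rows of $V\setminus S$ to row $k$. Then $s$ appears only in the diagonal entries $(i,i)$ with $i\ne j,k$. The determinant is a polynomial in $s$ of degree at most $N-2$, and the coefficient of $s^{N-2}$ is
\[
\det\begin{pmatrix}D_j(S)&D_k(S)\\1-D_j(S)&1-D_k(S)\end{pmatrix}=D_j(S)-D_k(S)<0 .
\]
For large $s$, lemma \ref{lem:index}$(c)$ shows that $M+M^0$ has more than one equilibrium for some $\nu$.

\underline{Step 3.} Suppose that such an $M$ lies in a convex class containing $\Sub$. For small $\theta>0$, the function $(1-\theta)M$ still has $D_j(S)<D_k(S)$ at $z$. Step 2 gives $M^0\in\Sub$ such that $(1-\theta)M+\theta(M^0/\theta)$ has several equilibria for some $\nu$. This function belongs to the class, so uniqueness fails in the class.

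\underline{Part $(ii)$.} Let $J^0$ consist of the entries $J^0_{xy,x}=\alpha_{xy}M_{xy}$ and $J^0_{xy,y}=\alpha_{yx}M_{xy}$, with zeros elsewhere. Then $w_{xy}=\alpha_{xy}M_{xy}$, $w_{yx}=\alpha_{yx}M_{xy}$ and $\|s_{xy}\|_1\le c_{xy}M_{xy}$. Between types of the same sex, $w$ and $s$ vanish, so \eqref{eq:recursion} restarts at zero. On an alternating stretch, induction gives $\|\sigma_l\|_1\le h_l$. If $\Lambda\le1$, the path condition therefore holds everywhere, and theorem \ref{thm:main} applies.

Now let $i_0,\dots,i_r$ be an alternating path with $h_r>1$, and write $k=i_r$. For a point $z^0\gg0$ to be chosen, give the couple formed by $i_{l-1}$ and $i_l$ the spillover
\[
\phi(z)=\epsilon_{i_{l-1}}\epsilon_k\,c_{i_{l-1}i_l}\cdot\frac{2(z_k-z^0_k)}{z_k+z^0_k},
\]
and put $\phi=0$ for all other couples. The derivative of the fraction with respect to $\log z_k$ is $4z_kz^0_k/(z_k+z^0_k)^2\in(0,1]$, and it equals one at $z^0$. So \eqref{eq:budget} holds, and the signed elasticities $g$ at $z^0$ do not depend on the choice of $z^0$.

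Let $F$ be the path, rooted at $i_0$, with all other types isolated. At $z^0$, recursion \eqref{eq:recursion} gives $\sigma_l=h_le_k$. The matrix $L$ in \eqref{eq:factor} then has a single nonzero column, and $\det(I-L)=1-h_r$. Dividing each non-root row of \eqref{eq:factor} by the corresponding $M_{xy}$ gives
\[
\det E_{F,R}(g)=(1-h_r)\prod_{l=1}^r\alpha_{i_li_{l-1}}<0 .
\]
Take $z^0$ from lemma \ref{lem:multiple}. The multipliers supplied by that lemma add constants to $\phi$, which preserves \eqref{eq:budget}.
\end{proof}

\subsection{Proof of theorem \ref{thm:congestion}}\label{app:congestion}

\begin{proof}
\underline{Part $(i)$.} Existence and positivity follow from lemma \ref{lem:index}$(a)$. Let $G^0$ denote the sums associated with $M^0$. We first recall a standard inequality for conservative monotone maps (compare \cite{CT}). For $v,v'\gg0$ and $\theta_i=\sgn(v_i-v_i')$,
\begin{equation}\label{eq:accretive}
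\theta\cdot\big(G^0(v)-G^0(v')\big)\ge0 .
\end{equation}
To prove it, move from $v'$ to $v$ one coordinate at a time. Let $\Delta$ be the change in $G^0$ when coordinate $k$ moves. Aggregate substitutes and the identity $\sum_i\epsilon_i\Delta_i=0$ give $\theta_k\Delta_k=\sum_{i\ne k}|\Delta_i|$. Hence $\theta\cdot\Delta\ge0$, and summing over the moves proves \eqref{eq:accretive}.

Let $z$ and $z'$ be equilibria, with totals $\zeta$ and $\zeta'$. Label them so that $r=\lambda(\zeta')/\lambda(\zeta)\ge1$. Apply \eqref{eq:accretive} to $v=\lambda(\zeta)z$ and $v'=\lambda(\zeta')z'$, for which $\theta=\sgn(z-rz')$. By \eqref{eq:system} we obtain $\theta\cdot(z-z')\le0$, and so
\begin{equation}\label{eq:l1}
\|z-rz'\|_1=\theta\cdot(z-z')-(r-1)\,\theta\cdot z'\le(r-1)\zeta' .
\end{equation}
In particular $|\zeta-r\zeta'|\le(r-1)\zeta'$, that is, $\zeta'\le\zeta\le(2r-1)\zeta'$. Since $\zeta\ge\zeta'$, the hypothesis on $\lambda$ gives $\zeta\ge r^2\zeta'$. Thus $r^2\le2r-1$, which forces $r=1$. Then \eqref{eq:l1} gives $z=z'$.

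\underline{Part $(ii)$.} By the mean value theorem, $\sqrt\zeta\,\lambda(\zeta)$ has a negative derivative at some $\zeta$. At that point $\gamma=-\zeta\lambda'(\zeta)/\lambda(\zeta)>1/2$. Take $M^0=t\,a^{1-\kappa}b^\kappa$ with $t>0$ and $0<\kappa<1$, which belongs to $\Sub$. At $a=(1-\sqrt\kappa)\zeta$ and $b=\sqrt\kappa\,\zeta$,
\[
\det D=1+\frac{\partial M}{\partial a}+\frac{\partial M}{\partial b}=1+\frac M\zeta\big(1+2\sqrt\kappa-2\gamma\big).
\]
Choose $\kappa$ small enough that the last factor is negative, and then $t$ large. Lemma \ref{lem:index}$(c)$ applies.
\end{proof}

\subsection{Proof of theorem \ref{thm:dynamic}}\label{app:dynamic}

\begin{proof}
The function \eqref{eq:choo} satisfies assumption \ref{ass:basic}, and its signed elasticities $g$ are constant. For $d\in\R^V$, define
\[
p_i=\sum_{k=0}^{\tau_i-1}\rho^kd_{i[k]},\qquad\text{with the convention } p_{i[\tau_i]}=0 .
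\]
For types $i,j$ of opposite sex and $T=T(i,j)$, we then have
\begin{equation}\label{eq:values}
\begin{gathered}
d_i=p_i-\rho\,p_{i[1]},\\
2\,g_{ij}\cdot d=\sum_{k=0}^{T-1}\rho^k\big(d_{i[k]}-d_{j[k]}\big)=p_i-p_j-\rho^T\big(p_{i[T]}-p_{j[T]}\big).
\end{gathered}
\end{equation}

\underline{Part $(i)$.} Let $z$ and $z'$ be equilibria, and take $d_i=\epsilon_i\log(z'_i/z_i)$. Form a connected graph on $V\cup\{0\}$ by joining every male type to every female type, and every type to a new vertex $0$. Define flows on its edges by
\[
f_{xy}=-f_{yx}=M_{xy}(z')-M_{xy}(z),\qquad f_{i0}=-f_{0i}=\epsilon_i(z_i'-z_i).
\]
For $i,j\in V$, the flow $f_{ij}$ has the sign of $g_{ij}\cdot d$, and $f_{i0}$ has the sign of $d_i$. By \eqref{eq:system}, the net flow out of each type is zero. By antisymmetry, the same holds at $0$.

Every vertex can be reached from every other along arcs $j\to i$ with $f_{ji}\ge0$. Otherwise the set reachable from some vertex would be a proper subset, every edge leaving it would carry a negative flow, and its net outflow would not be zero.

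Put $p_0=0$, $P=\max p$ and $Q=-\min p$, with the extrema taken over $V\cup\{0\}$. Put $\kappa_0=\rho$ and $\kappa_i=\rho^{\tau_i}$ for $i\in V$. We claim that
\begin{equation}\label{eq:arc}
f_{ji}\ge0\quad\Longrightarrow\quad p_i-p_j\le\kappa_jP+\kappa_iQ .
\end{equation}
If $j=0$, then $d_i\le0$ and $p_i\le\rho P$. If $i=0$, then $d_j\ge0$ and $-p_j\le\rho Q$. In the remaining case, \eqref{eq:values} gives $p_i-p_j\le\rho^T(p_{i[T]}-p_{j[T]})$. When $T=\tau_j$, we have $p_{j[T]}=0$ and the right side is at most $\kappa_jP$. When $T=\tau_i$, it is at most $\kappa_iQ$. This proves \eqref{eq:arc}.

Sum \eqref{eq:arc} along a simple path of such arcs from a minimizer of $p$ to a maximizer. Each vertex is entered at most once and left at most once, so
\[
P+Q\le(P+Q)\Big(\rho+2\sum_{t=1}^Z\rho^t\Big).
\]
If the last factor is less than one, then $p=0$, so $d=0$ and $z=z'$. For $0\le\rho<1$, the inequality $\rho+2\rho/(1-\rho)\le1$ is equivalent to $\rho\le2-\sqrt3$. It makes the factor less than one for every finite $Z$.

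\underline{Part $(ii)$.} By lemma \ref{lem:multiple}, it suffices to find a rooted forest with $\det E_{F,R}(2g)<0$. Write $x_t$ and $y_t$ for the male and female types with $t$ periods left.

\underline{Step 1: $\rho>(\sqrt5-1)/2$ and $Z\ge4$.} Take the path $x_1,y_3,x_3,y_1,x_4,y_2$, rooted at $x_1$, and leave all other types isolated. The determinant equals its principal minor on the non-roots. By \eqref{eq:values}, in the order $y_3,x_3,y_1,x_4,y_2$, this minor is
\[
\det\begin{pmatrix}
1&0&0&0&0\\
-1&1&-\rho^2&0&-\rho\\
0&-1&1&0&0\\
0&0&-1&1&0\\
0&-\rho&\rho&-1&1
\end{pmatrix}=1-\rho-\rho^2<0 .
\]
To evaluate it, add the last three columns to the second.

\underline{Step 2: a tree for $2-\sqrt3<\rho<1$.} Choose $r\ge1$ such that $\gamma=\rho+2\sum_{t=1}^r\rho^t>1$. Let $H>2r$ be an integer, and let $Z\ge(r+2)H$. Define
\[
u_t=x_{(t+1)H},\qquad v_t=y_{(t+2)H}\qquad(t=0,\dots,r),\qquad x^*=x_{(r+2)H}.
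\]
Take the following path, rooted at $y_H$:
\[
y_H,\ u_0,\ y_1,\ u_1,\ \dots,\ y_r,\ u_r,\ v_0,\ x_1,\ v_1,\ \dots,\ x_r,\ v_r,\ x^*.
\]
Attach $2r+1$ further vertices, which we call \emph{tips}. The male types $u_t[t]$, for $1\le t\le r$, are attached to $v_r$. The female types $y_{H-1}$ and $v_t[t]$, for $1\le t\le r$, are attached to $x^*$. All these types are distinct. They form a tree, whose vertex set we call $W$ and whose shape does not depend on $H$. Leave the other types isolated.

\underline{Step 3: its determinant.} The determinant equals its principal minor on $W$, so we restrict the rows to vectors $d$ that vanish outside $W$. On that subspace, the map $(d_i)_{i\in W}\mapsto(p_i)_{i\in W}$ is triangular with unit diagonal. We may thus compute in the coordinates $(p_i)_{i\in W}$. For $i\notin W$ we have $p_i=\rho^kp_{i[k]}$, where $i[k]$ is the first member of $W$ that $i$ reaches by ageing. Such a member exists because $x_1,y_1\in W$.

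By \eqref{eq:values}, the rows of the root and of $u_t$ and $v_t$, for $1\le t\le r$, are exactly
\begin{equation}\label{eq:rows}
p_{y_H}-\rho\,p_{y_{H-1}},\qquad p_{u_t}-p_{y_t}-\rho^tp_{u_t[t]},\qquad p_{v_t}-p_{x_t}-\rho^tp_{v_t[t]} .
\end{equation}
The row of $y_t$ is $p_{y_t}-p_{u_{t-1}}+\rho^tp_{u_{t-1}[t]}$, and the row of $x_t$ is $p_{x_t}-p_{v_{t-1}}+\rho^tp_{v_{t-1}[t]}$. The types $u_{t-1}[t]$ and $v_{t-1}[t]$ must age by at least $H-r-1$ periods to reach $W$, so the coefficients of these last terms tend to zero as $H\to\infty$. Every remaining edge has $T\ge H-1$. Hence each row not listed in \eqref{eq:rows} converges to $p_i-p_{\pi(i)}$.

The limit matrix is $E^0-\Gamma$. Here $E^0$ has rows $p_{y_H}$ and $p_i-p_{\pi(i)}$, and $\Gamma$ holds the $2r+1$ coefficients $\rho$ and $\rho^t$ from \eqref{eq:rows}, one in the column of each tip. We have $\det E^0=1$. The $(i,j)$ entry of $(E^0)^{-1}$ is one if $j$ lies on the path from the root to $i$, and zero otherwise. The path to any tip passes through $y_H$ and through all the $u_t$ and $v_t$. So $(E^0)^{-1}\Gamma$ vanishes outside the columns of the tips, and its principal block on the tips has identical rows, each with sum $\gamma$. Therefore
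\[
\det(E^0-\Gamma)=1-\gamma<0 .
\]
The determinant of the tree is thus negative for some large $H$. It does not depend on $Z\ge(r+2)H$, which completes the proof.
\end{proof}

\subsection{Proof of theorem \ref{thm:test}}\label{app:test}

\begin{proof}
Put $\bar r=-\log(1-q)/(1-\rho)$, and define
\[
\Theta_i(s)=\sum_{j:\ \tau_j\ne\tau_i}\mu_{ij}\big(e^{\rho^{T(i,j)}s/2}-1\big)-z_i\big(1-e^{-(1-\rho)s}\big).
\]
This function is convex and vanishes at $0$, and \eqref{eq:test} says that $\Theta_i(\bar r)<0$. Hence
\begin{equation}\label{eq:theta}
\Theta_i'(0)<0\qquad\text{and}\qquad\Theta_i<0\ \text{ on }(0,\bar r].
\end{equation}

Suppose that $z'\ne z$ is another equilibrium, with marriages $\mu'$. Put $\xi_i=\log(z_i'/z_i)$ and $U_i=\sum_{k<\tau_i}\rho^k\xi_{i[k]}$, with $U_{i[\tau_i]}=0$. Since $z'\le\nu$, we have $\xi_i\le(1-\rho)\bar r$ for all $i$. As in \eqref{eq:values}, $\xi_i=U_i-\rho U_{i[1]}$ and, with $T=T(i,j)$,
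\[
\theta_{ij}:=2\log(\mu'_{ij}/\mu_{ij})=U_i+U_j-\rho^T\big(U_{i[T]}+U_{j[T]}\big).
\]
At least one of $U_{i[T]}$ and $U_{j[T]}$ is zero, and both are zero if $\tau_i=\tau_j$. The accounting equation of type $i$ reads
\begin{equation}\label{eq:account}
z_i\big(e^{\xi_i}-1\big)+\sum_j\mu_{ij}\big(e^{\theta_{ij}/2}-1\big)=0 .
\end{equation}
Let $r=\max_k|U_k|>0$ be attained at $i$.

If $U_i=r$, then $\xi_i\ge(1-\rho)r$ and $\theta_{ij}\ge-\rho^Tr$, with $\theta_{ij}\ge0$ when $\tau_j=\tau_i$. Using $e^s-1\ge s$ in \eqref{eq:account} gives $\Theta_i'(0)\ge0$, contrary to \eqref{eq:theta}.

If $U_i=-r$, then $\xi_i\le-(1-\rho)r$ and $\theta_{ij}\le\rho^Tr$, with $\theta_{ij}\le0$ when $\tau_j=\tau_i$. Now \eqref{eq:account} gives $\Theta_i(r)\ge0$. Because $\xi_i<0$, it also shows that $\theta_{ij}>0$ for some $j$. For that $j$,
\[
0<\theta_{ij}=U_i-\rho^TU_{i[T]}+\sum_{k=0}^{T-1}\rho^k\xi_{j[k]}\le(1-\rho^T)(\bar r-r).
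\]
Thus $0<r<\bar r$ and $\Theta_i(r)\ge0$, again contrary to \eqref{eq:theta}.
\end{proof}

\end{document}
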